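# Data Publishing against Realistic Adversaries with Correlated Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Machanavajjhala, Gehrke and Götz gave sufficient conditions for a generalized table to be $\epsilon$-private against adversaries with Dirichlet priors of finite stubbornness. Their adversaries see no correlation between the sensitive and the non-sensitive attributes, and the correlated case was left open.

We give an exact check for this case. Fix a generalization and a sensitive attribute with $k$ values. Consider all adversaries whose joint Dirichlet prior has parameters at least 1 and total weight at most $\sigma$ on each anonymous group. They may know $b$ other tuples and hold arbitrary side information about their target's own value. A table is $\epsilon$-private against all of them *if and only if* every sensitive value occurs at least $b+(\sigma+b-k+1)/(\epsilon-1)$ times in every group. Without side information the threshold remains asymptotically necessary when $\sigma\gg\epsilon k$, for groups that cover two or more non-sensitive values. We also give a sufficient check against arbitrary logical knowledge about the target and $b$ other individuals, with the best possible coefficient of $\sigma$.

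## 1. INTRODUCTION

A generalized table hides each individual in a group and reports the sensitive values found in that group. How well this protects her depends on what the adversary already knows. The $\epsilon$-privacy framework of Machanavajjhala, Gehrke and Götz [1] models this knowledge by a Dirichlet prior, whose weight $\sigma$ is called the adversary's *stubbornness*. It asks that her beliefs about an individual change by at most a factor $\epsilon$ when the individual's tuple is included in the release.

The main theorem of [1] is a sufficient condition for $\epsilon$-privacy when the prior does not depend on the non-sensitive attributes. It shows that large and reasonably diverse groups are safe. This can fail badly once the adversary distinguishes between members of a group.

**EXAMPLE 1.** *A group has 100,000 patients: 49,995 with flu, 49,995 with cancer and 10 with malaria. It passes the class II check of [1] for $\sigma=1000$, $b=0$ and $\epsilon=2$. Nora is the only patient in the group from her town. The adversary Eve has Dirichlet parameters $(1,1,98)$ for that town and $(1,1,898)$ for the rest of the group, so her stubbornness is 1000.*

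*If Nora's tuple is withheld, Eve believes that Nora has cancer with probability $0.01$. If it is included, the probability is $1/(2+98\cdot\frac{10}{907})>0.32$. The ratio exceeds 32.*

The authors of [1] name correlated priors as an important open problem. They also defer background knowledge in the form of negations and implications. To our knowledge, later work has not supplied an $\epsilon$-privacy check for either.

**Contributions of This Paper.** We treat both. Throughout, the generalization is fixed and all Dirichlet parameters are at least 1, as they are when priors are formed from external data in the manner of [1].

- For unknown correlated priors of bounded stubbornness, with side information about the target, we give a necessary and sufficient check (Theorem 2). This is our main result. The role that group size plays in [1] passes to the count of the rarest sensitive value.
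- For one known correlated prior we give two sufficient checks (Theorems 1 and 5). The second assumes no side information and that everybody's non-sensitive values are known. It contains the main theorem of [1] as a special case.
- When $\sigma\gg\epsilon k$, correlation alone forces asymptotically the same threshold on every group that covers two or more non-sensitive values (Theorem 3).
- We handle arbitrary logical knowledge about the target and $b$ others (Theorem 4). For binary sensitive attributes it costs nothing extra. Otherwise the best coefficient of $\sigma$ valid for all $b$ rises from $1/(\epsilon-1)$ to $1/(2(\sqrt\epsilon-1))$.

The difficulty is that the posteriors are no longer simple fractions. They are averages over weighted contingency tables with given margins. We compare these averages without evaluating them.

Section 2 describes the model and Section 3 states the checks. Section 4 gives a numerical comparison, and Section 5 recovers the earlier theorem. Sections 6 and 7 discuss related work and conclude. The proofs are in Appendix A.

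## 2. $\epsilon$-PRIVACY WITH CORRELATED PRIORS

A table $T$ has one tuple per individual, with a non-sensitive attribute $N$ and a sensitive attribute $S$. Both have finite domains, and $|S|=k\ge2$. A *generalization* is a fixed partition of the domain of $N$ into *groups*. The published table $T_{pub}$ lists the number $n(q,s)$ of tuples in group $q$ with sensitive value $s$. All conditions below refer to non-empty groups, and $\epsilon>1$.

### 2.1 Sensitive Information and Disclosure

A sensitive predicate about an individual $u$ has the form $u[S]\in A$ with $A\subseteq S$. Let $p^{in}$ be the adversary's posterior probability of the predicate when the counts include $u$. Let $p^{out}$ be her posterior when the counts are computed without $u$. Following [1], we require

$$p^{in}\le\epsilon\,p^{out}\qquad\text{and}\qquad 1-p^{out}\le\epsilon\,(1-p^{in}).\tag{1}$$

**DEFINITION 1 ($\epsilon$-PRIVACY).** *$T_{pub}$ is $\epsilon$-private against a class of adversaries if (1) holds for every table $T$ that generalizes to $T_{pub}$, every individual $u$ in $T$, every $A\subseteq S$, and every adversary in the class.*

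All our lower bounds use only predicates with $|A|=1$.

### 2.2 Adversaries and Their Knowledge

**(a) Knowledge about the population.** The adversary divides each group into *cells*, as finely as she likes. She has a real parameter $\sigma(x,s)\ge1$ for each cell $x$ and value $s$. She believes that a distribution on pairs $(x,s)$ was drawn from the Dirichlet distribution with these parameters, and that individuals were then drawn independently from it. We call this a *correlated prior*. We write

$$\sigma(q,s)=\sum_{x\subseteq q}\sigma(x,s),\qquad \tau(q,s)=\min_{x\subseteq q}\sigma(x,s).$$

Her *stubbornness* is $\max_q\sum_s\sigma(q,s)$.

**(b) Knowledge about individuals.** When attacking $u$, she has the following.

- **K1.** The group of every individual, the cell of $u$, and the cells of any further set of individuals.
- **K2.** The complete tuples of a set $B$ of at most $b$ individuals other than $u$.
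- **K3.** *Side information* about $u$. This is a likelihood $\lambda:S\to[0,\infty)$, and the probability of each possible table is multiplied by $\lambda(u[S])$. A constant $\lambda$ means no side information.

Her knowledge never excludes the true table. Taking one cell per group, $\sigma(q,s)=\sigma(s)$ and constant $\lambda$ gives the posteriors from which [1] derives its checks (Equations 8 and 9 there).

### 2.3 Adversary Classes

1. *Class* $\mathrm I^*$: one given correlated prior, with any knowledge K1–K3.
2. *Class* $\mathrm{II}^*$: all correlated priors of stubbornness at most $\sigma$, over all divisions into cells, with any knowledge K1–K3. Here $\sigma\ge k$.
3. *Class* L: as class $\mathrm{II}^*$, but K2 and K3 are replaced by an arbitrary nonnegative likelihood $\lambda$ on the tuples of $B\cup\{u\}$ jointly.

Class L contains class $\mathrm{II}^*$. It allows any number of negations and implications, provided that together they mention at most $b$ individuals besides $u$.

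## 3. PRIVACY OF GENERALIZATION

We begin with a known prior. Put $\Delta(q,s)=0$ if $k=2$ or if $q$ is a single cell. Otherwise put

$$\Delta(q,s)=\frac{\sigma(q,s)-\tau(q,s)+b}{n(q,s)+\sigma(q,s)-1}.$$

**THEOREM 1 (PRIVACY CHECK FOR CLASS $\mathrm I^*$).** *$T_{pub}$ is $\epsilon$-private against class $\mathrm I^*$ if, for every group $q$ and all distinct $s,t\in S$,*

$$C1\qquad n(q,t)>b,$$

$$C2\qquad \frac{n(q,t)+\sigma(q,t)}{n(q,t)-b}\cdot\frac{n(q,s)}{n(q,s)+\tau(q,s)-1}+\Delta(q,s)+\max_{v\ne s,t}\Delta(q,v)\le\epsilon,$$

*where an empty maximum is 0. If every group is a single cell, these conditions are also necessary.*

When the prior is unknown, the worst case can be determined exactly.

**THEOREM 2 (PRIVACY CHECK FOR CLASS $\mathrm{II}^*$).** *$T_{pub}$ is $\epsilon$-private against class $\mathrm{II}^*$ if and only if, for every group $q$ and every $s\in S$,*

$$n(q,s)-b\ \ge\ \frac{\sigma+b-k+1}{\epsilon-1}.\tag{2}$$

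The anonymity requirement of [1] is $n(q)-b\ge(\sigma+b)/(\epsilon-1)$, where $n(q)$ is the size of the group. Against the larger class, almost the same bound must hold for each sensitive value separately. No further diversity or closeness condition is needed.

The necessity of (2) is proved using side information. Correlation alone is nearly as powerful.

**THEOREM 3 (CORRELATION WITHOUT SIDE INFORMATION).** *Let $\sigma>(\epsilon+1)k$ and $\eta=\sqrt{\epsilon k/(\sigma-k)}$. Suppose that $T_{pub}$ is $\epsilon$-private against the class $\mathrm{II}^*$ adversaries who have no side information and at most two cells per group. Then every group $q$ that covers at least two non-sensitive values satisfies, for all $s$,*

$$n(q,s)-b\ \ge\ (1-\eta)^2\,\frac{\sigma+b-k}{\epsilon-1}.$$

Finally we allow knowledge that ties the target to other individuals.

**THEOREM 4 (PRIVACY CHECK FOR CLASS L).**

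*(a) If $k=2$, then $T_{pub}$ is $\epsilon$-private against class L if and only if (2) holds.*

*(b) For every $k$, it is $\epsilon$-private against class L if, for all $q$ and $s$,*

$$n(q,s)-b\ \ge\ \frac{\sigma+2b-k+1}{2(\sqrt\epsilon-1)}.$$

*(c) Fix $k\ge3$ and $0<\rho<1/(2(\sqrt\epsilon-1))$. There is a $b$ such that the following holds for all large $\sigma$. If some group covers at least three non-sensitive values and has all counts equal to $\lceil\rho\sigma\rceil$, then $T_{pub}$ is not $\epsilon$-private against class L.*

Since $2(\sqrt\epsilon-1)<\epsilon-1$, implications between the target and $b$ others can be strictly more dangerous than full knowledge of those $b$ tuples.

### 3.1 Finding a Generalized Table

The checks in Theorems 2 and 4 take one pass over the counts. Merging groups only increases counts, so both checks are monotone on the generalization lattice. They can therefore be used in search algorithms such as Incognito [2]. As in [1], the analysis treats the chosen generalization as fixed and does not model inference from the choice itself.

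### 3.2 Choosing Parameters

The stubbornness includes one unit for each pair of a cell and a value, but most of these units are harmless. Suppose the adversary has at most $\nu$ cells per group, starts with all parameters equal to 1, and updates on at most $m$ external records per group. Inequality (8) in the appendix shows that, under K1–K3,

$$n(q,s)-b\ge\frac{m+3\nu+b-2}{\epsilon-1}\quad\text{for all }q,s$$

is sufficient, whatever the value of $k$.

## 4. A NUMERICAL COMPARISON

Table 1 evaluates the formulas on the three groups of the running example in [1, Table 3], with $b=0$. Here $k=2$, so our values are exact for both class $\mathrm{II}^*$ and class L. On this example, covering correlations and side information raises $\epsilon$ by a factor of at most about 2.5.

| Counts (flu, cancer) | Class II check of [1], $\sigma=1000$ | Theorem 2, $\sigma=1000$ | Class II check of [1], $\sigma=30000$ | Theorem 2, $\sigma=30000$ |
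|---|---|---|---|---|
| (200, 300) | 3.00 | 6.00 | 61.00 | 151.00 |
| (1800, 2700) | 1.27 | 1.56 | 7.67 | 17.67 |
| (18000, 2000) | 1.43 | 1.50 | 6.40 | 16.00 |

**Table 1: Smallest $\epsilon$ that passes each check, rounded.**

## 5. EMBEDDING PRIOR WORK

The main theorem of [1] rests on a linear lower bound for $p^{out}$ in terms of $p^{in}$. That bound survives correlation, cell by cell. Let $n(x)$ be the number of individuals in cell $x$. Let $\sigma(x,A)$ and $n(q,A)$ denote sums over $s\in A$.

**THEOREM 5 (CELL-WISE PRIVACY CHECK).** *Consider an adversary with a correlated prior who knows everybody's cell, knows at most $b$ other tuples, and has no side information. Let $u$ lie in a cell $x$ with $n(x)>b$, and let $A\neq\emptyset$. Then $p^{out}\ge\ell(p^{in})$, where*

$$\ell(p)=\frac{(n(x)-b)\,p+\sigma(x,A)-1}{n(x)+\sigma(x,S)-1}.$$

*Consequently (1) holds if some $\bar p\ge p^{in}$ satisfies $\bar p\le\epsilon\,\ell(\bar p)$ and $1-\ell(\bar p)\le\epsilon(1-\bar p)$. The number $n(q,A)/(n(x)-b)$ is always an upper bound on $p^{in}$.*

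Take one cell per group, $A=\{s\}$ and $\bar p=n(q,s)/(n(q)-b)$. In the notation of [1], $\delta=(\epsilon-1)\frac{n(q)-b}{\sigma+b}$ and $\epsilon'=\epsilon(1-\frac1{\sigma+b})$. Our two conditions become

$$\bar p\Big(1-\delta-\frac1{\sigma+b}\Big)\le\epsilon\,\frac{\sigma(s)-1}{\sigma+b},\qquad \bar p\le1-\frac1{\epsilon'+\delta}\Big(1-\frac{\sigma(s)}{\sigma+b}\Big).$$

Condition R1 of [1, Theorem 1] is the first inequality without the term $-1/(\sigma+b)$. Condition R2 is the second with $\sigma(s)-1$ in place of $\sigma(s)$. Each implies ours, so that theorem follows from Theorem 5.

## 6. RELATED WORK

The framework is that of [1]. Kifer [3] showed that an adversary who learns correlations from a sanitized table can defeat analyses that ignore them. His attacker shares parameters across groups, which our priors do not. Li, Li and Zhang [4] and Wong et al. [5] let beliefs depend on the non-sensitive attributes, but take these beliefs as fixed distributions. In the language of [1], their adversaries are infinitely stubborn. Negations and implications were analyzed in [6, 7, 8] under the random worlds prior.

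Pufferfish [9], coupled-worlds privacy [10] and differential privacy with partial knowledge [11] also exploit the adversary's uncertainty. The guarantees for noiseless counts in [10, 11] allow a failure probability over the data. Our checks apply to the table actually published and have no failure probability. A threshold shaped like (2), with the roles of prior and data exchanged, appears for Dirichlet-based synthetic data in [12].

Chen and Liu [13] give an approximation scheme for counting contingency tables with log-concave weights. Such algorithms bear on the posteriors of one given adversary, whereas Theorem 2 concerns the worst case over all priors.

Our Lemma 2 is a monotonicity statement in the tradition of Efron [14]. Kahn and Neiman [15] prove related inequalities for independent balls in urns, also by fixing the union of two configurations. Granot and Veinott [16] prove the analogue for optimal flows. Exchanging a path between two flows is classical. The proof of Lemma 4 combines it with *folding*, an idea from van den Berg and Gandolfi [17] that Gandolfi [18] uses in iterated form.

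## 7. CONCLUSIONS

Against correlated Dirichlet priors of bounded stubbornness with side information, the privacy of a generalized table is determined exactly by its smallest count. For a single known prior with several cells per group, our checks are only sufficient. For class L with $k\ge3$ we have determined the coefficient of $\sigma$, but not the exact threshold. Priors with parameters below 1, and priors that share parameters across groups, are not covered.

## APPENDIX

## A. DERIVING PRIVACY CONDITIONS

We first state a formula for the posteriors and three lemmas. We then derive the theorems, and finally prove the formula and the lemmas.

### A.1 The Posteriors

Fix $u$, with group $q$, cell $o$ and true sensitive value $v$. Let $b(q,s)$ and $b(x,s)$ count the tuples of $B$, and put

$$h_s=n(q,s)-b(q,s),\qquad a_{xs}=\sigma(x,s)+b(x,s),\qquad a_s=\sum_{x\subseteq q}a_{xs}.$$

Note that $h_s+a_s=n(q,s)+\sigma(q,s)$. We write $\mathbf 1_i$ for a unit vector.

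Let $W_a(m)=a(a+1)\cdots(a+m-1)/m!$ for $m\ge0$, and $W_a(m)=0$ for $m<0$. Then

$$m\,W_a(m)=(m-1+a)\,W_a(m-1)=a\,W_{a+1}(m-1).\tag{3}$$

Call the members of $q$ outside $B\cup\{u\}$ the *others*. Suppose that $\iota_x$ of them are known to lie in cell $x$. Let $g_x(r)=r!/(r-\iota_x)!$ for $r\ge\iota_x$, and $g_x(r)=0$ otherwise. Give an integer matrix $M$, indexed by the cells of $q$ and by $S$, the weight

$$w(M)=\prod_{x,s}W_{a_{xs}}(M_{xs})\ \prod_x g_x\Big(\sum_sM_{xs}\Big).$$

For $i\in S$, let $C_i$ be the total weight of the matrices with column sums $h-\mathbf 1_i$. If $h_i\ge1$ then $C_i>0$, because the true row sums are compatible with any nonnegative column sums of the same total. In that case let $\mu_i(j)$ be the weighted mean of $M_{oj}$ over these matrices, and put

$$Z_{ij}=C_i\,(\mu_i(j)+a_{oj}).$$

If $h_i=0$, put $Z_{ij}=0$. The posterior probabilities of $u[S]=j$ satisfy

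$$p^{in}(j)\propto\lambda(j)\,Z_{jj},\qquad p^{out}(j)\propto\lambda(j)\,Z_{vj}.\tag{4}$$

With $L_j=Z_{jj}/Z_{vj}$ this gives

$$p^{in}(s)=p^{out}(s)\,\frac{L_s}{\sum_t p^{out}(t)L_t}.\tag{5}$$

Hence (1) holds for every predicate whenever $L_s\le\epsilon L_t$ for all $s\ne t$.

We also need matrices that count $u$ herself. Define $C_o$ and $\mu_o(j)$ in the same way, using column sums $h$ and the function $g_o(r-1)$ in place of $g_o(r)$. Adding 1 to $M_{oj}$ maps the matrices counted by $C_j$ bijectively onto those counted by $C_o$ whose $(o,j)$ entry is positive. It multiplies the weight by $(M_{oj}+a_{oj})/(M_{oj}+1)\ge1$. Therefore

$$C_j\le C_o,\qquad Z_{jj}=C_o\,\mu_o(j).\tag{6}$$

In the lemmas, $\tau_j$ is any number with $1\le\tau_j\le\min_x a_{xj}$.

**LEMMA 1.** *Let $i\ne j$ and $h_i,h_j\ge1$. For arbitrary nonnegative functions $g_x$,*

$$C_i\le\frac{h_i}{h_i-1+\tau_i}\cdot\frac{h_j-1+a_j}{h_j}\cdot C_j.$$

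By (3), $Z_{it}/a_{ot}$ is the value of $C_i$ after $a_{ot}$ is increased by 1. So Lemma 1 also gives, for every $t$,

$$Z_{it}\le\frac{h_i}{h_i-1+\tau_i}\cdot\frac{h_j-1+a_j+[j=t]}{h_j}\cdot Z_{jt},\tag{7}$$

where $[j=t]$ is 1 if $j=t$ and 0 otherwise.

**LEMMA 2.** *Let $i,j\in S$ and $h_i\ge1$. Then $\mu_i(j)\le\mu_o(j)$. If also $h_j\ge1$, then $\mu_j(j)\le\mu_i(j)$.*

**LEMMA 3.** *Suppose that all $h_j\ge1$, and put $\Delta_j=(a_j-\tau_j)/(h_j-1+a_j)$. For $s\neq t$,*

$$\frac{L_s}{L_t}\le\frac{h_t+a_t}{h_t}\cdot\frac{h_s}{h_s-1+\tau_s}+\Delta_s+\Delta_v.$$

*The last two terms may be dropped if $v\in\{s,t\}$.*

### A.2 Proofs of the Theorems

**Proof of Theorem 1.** By C1, all $h_j\ge1$. Apply Lemma 3 with $\tau_j=\tau(q,j)$. We have

$$h_t\ge n(q,t)-b,\qquad \frac{h_s}{h_s-1+\tau_s}\le\frac{n(q,s)}{n(q,s)-1+\tau(q,s)}.$$

If $k\ge3$ and $q$ has several cells, then $\Delta_j\le\Delta(q,j)$. If $k=2$, the $\Delta$ terms drop out. If $q$ is a single cell, take $\tau_j=a_j$ instead. This makes $\Delta_j=0$ and preserves the displayed bounds. In each case C2 gives $L_s\le\epsilon L_t$.

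For necessity, let $q$ be a single cell and let $u$ have value $s$. Let $B$ consist of $\min\{b,n(q,t)\}$ members of $q$ with value $t\ne s$. Take $\lambda(s)=\theta$, $\lambda(t)=1$, and $\lambda=0$ elsewhere. By (4) and (6),

$$p^{in}(s)=\frac{\theta h_s}{\theta h_s+h_t},\qquad p^{out}(s)=\frac{\theta(h_s-1+a_s)}{\theta(h_s-1+a_s)+h_t+a_t}.$$

If C1 fails, choose $t$ with the smallest count and $s\ne t$ with a positive count. Then $h_t=0$, and the ratio $p^{in}(s)/p^{out}(s)$ is unbounded as $\theta\to0$. If C1 holds, the ratio tends to the left side of C2, for any $s\neq t$. ∎

**Proof of Theorem 2.** Let $H=\min_s n(q,s)-b$. Under (2) we have $H>0$. Apply Lemma 3 with all $\tau_j=1$, so that $\Delta_j\le(a_j-1)/H$. We obtain

$$\frac{L_s}{L_t}\le\begin{cases}1+a_t/H&\text{if }v\in\{s,t\},\\[2pt] 1+(a_t+a_s+a_v-2)/H&\text{otherwise.}\end{cases}\tag{8}$$

All $a_j\ge1$ and $\sum_ja_j\le\sigma+b$. Hence both numerators are at most $\sigma+b-k+1$, and (2) is sufficient.

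For necessity, fix $t$. Take one cell per group, with $\sigma(q,t)=\sigma-k+1$ and all other parameters 1. By Theorem 1, privacy requires $n(q,t)>b$ and

$$\frac{n(q,t)+\sigma-k+1}{n(q,t)-b}\le\epsilon.$$

This is (2). ∎

**Proof of Theorem 3.** Let $t$ be a rarest value in $q$, and let $s\ne t$ occur in $q$. Choose $T$ so that $u$ has value $s$ and is alone in cell $o$, while the rest of the group lies in one cell $x$. The adversary knows all cells. Let $B$ consist of $\min\{b,n(q,t)\}$ members of $q$ with value $t$. Put

$$\omega=\eta(\sigma-k)=\epsilon k/\eta,\qquad m=(1-\eta)(\sigma-k).$$

Set $\sigma(o,t)=\omega-k+1$ and $\sigma(x,t)=m+1$. All other parameters are 1, and every other group is a single cell. The stubbornness is $\omega+m+k=\sigma$.

By (4), $p^{out}(s)=1/\omega$. Let $y=h_t/(h_t+m+|B|)$. By (3), $C_t=yC_s$. For $j\ne t$, the value $C_j$ is either $C_s$ or 0. Hence

$$p^{in}(s)\ge\frac1{k-1+(\omega-k+1)y}\ge\frac1{k+(\omega-k)y}.$$

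Privacy forces $y\ge(\omega-\epsilon k)/(\epsilon(\omega-k))>0$. Thus $h_t>0$, so $|B|=b$, and

$$\frac{n(q,t)-b}{m+b}=\frac y{1-y}\ge\frac{\omega-\epsilon k}{(\epsilon-1)\omega}=\frac{1-\eta}{\epsilon-1}.$$

Finally, $m+b\ge(1-\eta)(\sigma+b-k)$. ∎

**Proof of Theorem 4(a) and (b).** Let $H=\min_sn(q,s)-b$, which is positive under either condition. Each assignment $\pi$ of tuples to $B$ defines quantities $h^\pi,a^\pi,Z^\pi$, with all $h^\pi_j\ge H$. As shown in the proof of (4),

$$p^{in}(j)\propto\sum_\pi K(\pi)\lambda(\pi,j)Z^\pi_{jj},\qquad p^{out}(j)\propto\sum_\pi K(\pi)\lambda(\pi,j)Z^\pi_{vj},$$

with the same factors $K(\pi)\ge0$ in both sums. Let $L_j$ now be the ratio of these sums, ignoring values for which both vanish. Then (5) still holds and $L_v=1$.

For $j\neq v$, apply (7) to each term in both directions, with $\tau=1$. Since $h^\pi_j+a^\pi_j$ does not depend on $\pi$,

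$$L_j\le1+\frac{\sigma(q,v)-1+b}H,\qquad\frac1{L_j}\le1+\frac{\sigma(q,j)+b}H.$$

If $k=2$, each ratio $L_s/L_t$ involves only one of these bounds, so it is at most $1+(\sigma-1+b)/H$. Necessity follows from Theorem 2. This proves (a).

In general $\sigma(q,v)+\sigma(q,j)\le\sigma-k+2$ for $j\ne v$. The AM–GM inequality gives

$$\frac{L_s}{L_t}\le\Big(1+\frac{\sigma+2b-k+1}{2H}\Big)^2,$$

which proves (b). ∎

**Proof of Theorem 4(c).** Let $n_0=\lceil\rho\sigma\rceil$ and fix distinct values $s,t,v$. Use three cells, with all memberships known to the adversary. Cell $o$ holds $u$ and the $b$ members of $B$, cell $x'$ holds $n_0-1$ individuals, and cell $x$ holds the rest. Set

$$\sigma(x,t)=\sigma(x',v)=a=(\sigma-3k+2)/2.$$

All other parameters are 1, and every other group is a single cell. Let $\lambda$ be positive on exactly three assignments:

- $u$ has $v$ and all of $B$ have $s$ (the true one);
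- $u$ has $t$ and all of $B$ have $s$;
- $u$ has $s$ and all of $B$ have $v$.

For a nonnegative integer vector $\gamma$ of total $b+1$, let $P(\gamma)$ be the prior probability that cells $x$ and $x'$ together have counts $n_0-\gamma_j$. These cells are independent of $o$, so

$$L_t=\frac{P(\mathbf 1_t+b\mathbf 1_s)}{P(\mathbf 1_v+b\mathbf 1_s)},\qquad L_s=\frac{P(\mathbf 1_s+b\mathbf 1_v)}{P((b+1)\mathbf 1_v)}.$$

For $j\ne v$, let $i_j$ be the count of $j$ in $x'$, and let $I=\sum_{j\neq v} i_j$. These counts determine the whole matrix. The count of $v$ in $x$ is $I+1-\gamma_v$. Up to a factor independent of $\gamma$,

$$P(\gamma)=\sum\frac{W_a(n_0-1-I)}{W_a(n_0-1)}\cdot\frac{W_a(n_0-\gamma_t-i_t)}{W_a(n_0)},$$

where the sum is over $0\le i_j\le n_0-\gamma_j$ with $I\ge\gamma_v-1$.

Fix $b$ and let $\sigma\to\infty$. The ratio $W_a(m-1)/W_a(m)=m/(m-1+a)$ tends to $y=\rho/(\rho+\frac12)$ for $m=n_0-O(1)$. It is also bounded away from 1, uniformly in $0\le m\le n_0$. By dominated convergence, the sum tends to $y^{\gamma_t}G(\gamma_v-1)$, where

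$$G(D)=\sum_{I\ge\max(D,0)}y^Ic_I,\qquad c_I=\sum_{i=0}^Iy^i\binom{I-i+k-3}{k-3}.$$

Hence $L_t\to y$ and $L_s\to G(b-1)/G(b)$.

Since $c_I\sim I^{k-3}/((k-3)!\,(1-y))$, we have $G(b-1)/G(b)\to1/y$ as $b\to\infty$. Moreover $y^{-2}=(1+\frac1{2\rho})^2>\epsilon$. So for some $b$ and all large $\sigma$ we have $L_s/L_t>\epsilon$. Choose $\lambda$ so that $p^{out}(t)$ is close enough to 1. Then (5) gives $p^{in}(s)>\epsilon\,p^{out}(s)$. ∎

**Proof of Theorem 5.** Here $o=x$. Let $r\ge n(x)-b$ be the number of members of $x$ outside $B$. All row sums are fixed, so $\sum_j\mu_o(j)=r$ and $\sum_j\mu_v(j)=r-1$. By (4) and (6),

$$p^{in}=\frac1r\sum_{j\in A}\mu_o(j)\le\frac{n(q,A)}{r},\qquad p^{out}=\frac{\sum_{j\in A}(\mu_v(j)+a_{oj})}{n(x)+\sigma(x,S)-1}.$$

The differences $\mu_o(j)-\mu_v(j)$ sum to 1, and they are nonnegative by Lemma 2. Hence $\sum_{j\in A}\mu_v(j)\ge rp^{in}-1$, which gives $p^{out}\ge\ell(p^{in})$.

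The inequalities $p\le\epsilon\ell(p)$ and $1-\ell(p)\le\epsilon(1-p)$ are affine in $p$ and hold at $p=0$. If they hold at $\bar p$, they hold at $p^{in}$, and (1) follows. ∎

### A.3 Proofs of the Formula and the Lemmas

**Proof of Equation 4.** Consider an assignment of pairs $(x,s)$ to all individuals, including $u$, with counts $m_{xs}$. Its prior probability is proportional to $\prod_{x,s}m_{xs}!\,W_{\sigma(x,s)}(m_{xs})$. This product factors over groups.

Fix the tuples $\pi$ of $B$. These tuples and the groups other than $q$ contribute a factor $K(\pi)$. It depends neither on the value of $u$ nor on whether $u$ is counted. If the others have count matrix $M$ and $u$ has value $j$, the remaining factor is

$$(M_{oj}+a_{oj})\prod_{x,s}M_{xs}!\,W_{a_{xs}}(M_{xs}).$$

Let $r_x$ be the row sums of $M$, and let $n'$ be the number of others whose cell is unknown. The number of assignments to the others that have matrix $M$ and agree with K1 is

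$$\frac{n'!}{\prod_x(r_x-\iota_x)!}\cdot\frac{\prod_xr_x!}{\prod_{x,s}M_{xs}!},$$

or 0 if some $r_x<\iota_x$. The product of the last two displays is $n'!\,w(M)(M_{oj}+a_{oj})$.

If $u$ is counted, the release says that $M$ has column sums $h-\mathbf 1_j$. If not, it says that they are $h-\mathbf 1_v$. Summing over $M$ and multiplying by $\lambda$ gives (4). Summing also over $\pi$ gives the version for class L. ∎

**Proof of Lemma 1.** We have $h_jC_i=\sum_{M,x}M_{xj}\,w(M)$, where $M$ has column sums $h-\mathbf 1_i$. When $M_{xj}\ge1$, move one unit from entry $(x,j)$ to entry $(x,i)$. The result $M'$ has the same row sums and has column sums $h-\mathbf 1_j$. For each $x$ this map is injective. By (3),

$$M_{xj}\,w(M)=\frac{M'_{xi}}{M'_{xi}-1+a_{xi}}\,(M'_{xj}+a_{xj})\,w(M').$$

The fraction is at most $h_i/(h_i-1+\tau_i)$, since $1\le M'_{xi}\le h_i$ and $a_{xi}\ge\tau_i\ge1$. Now sum over $M'$ and $x$, using $\sum_x(M'_{xj}+a_{xj})=h_j-1+a_j$. ∎

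For Lemma 2 we view matrices as flows. Call $f:\mathbb Z\to[0,\infty)$ *log-concave* if its support is an interval and $f(m)^2\ge f(m-1)f(m+1)$ for all $m$. Such a function satisfies

$$f(m)f(m')\le f(m-1)f(m'+1)\quad\text{whenever }m>m'.\tag{9}$$

Take a finite directed graph without loops, with a finitely supported log-concave function $f_e$ on each edge. An integer flow $\phi$ has weight $f(\phi)=\prod_ef_e(\phi_e)$. Its *divergence* at a vertex is outflow minus inflow. Let $F(d)$ be the total weight of the flows with divergence vector $d$.

**LEMMA 4.** *Let $\alpha\ne\beta$ be vertices and $\zeta=\mathbf 1_\alpha-\mathbf 1_\beta$.*

*(a) If $d-d'$ is negative at $\beta$ and positive only at $\alpha$, then $F(d)F(d')\le F(d-\zeta)F(d'+\zeta)$.*

*(b) Suppose $F(d)$ and $F(d+\zeta)$ are positive. On any edge that leaves $\alpha$ or enters $\beta$, the weighted mean flow at divergence $d+\zeta$ is at least that at divergence $d$.*

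**Proof.** (a) Fix the graph, $d$ and $d'$. Let $\kappa\ge0$ be the least constant such that

$$F(d)F(d')\le\kappa\,F(d-\zeta)F(d'+\zeta)$$

for every choice of the functions $f_e$. We show that $\kappa$ is finite and that $\kappa\le\sqrt\kappa$.

Let $\phi,\phi'$ have divergences $d,d'$. Orient an edge forward if $\phi_e>\phi'_e$ and backward if $\phi_e<\phi'_e$, and discard it otherwise. Let $U$ be the set of vertices from which $\beta$ is reachable, including $\beta$. No oriented edge enters $U$, so $d-d'$ has nonnegative sum over $U$. As $d-d'$ is negative at $\beta$, the set $U$ must contain $\alpha$.

Choose a simple oriented path from $\alpha$ to $\beta$. View it as a flow $\chi$ with entries $0,\pm1$ and divergence $\zeta$. By (9),

$$f(\phi)f(\phi')\le f(\phi-\chi)f(\phi'+\chi).$$

The new pair and the path together determine the old pair. So $\kappa$ is at most the number of simple paths from $\alpha$ to $\beta$ in the underlying undirected graph.

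Next, for a flow $\psi$ with divergence $d+d'$, put $f^\psi_e(m)=f_e(m)f_e(\psi_e-m)$. These functions are again log-concave and finitely supported. Let $F^\psi$ be the corresponding total weight. Grouping pairs of flows by their sum gives

$$F(d)F(d')=\sum_\psi F^\psi(d),\qquad F(d-\zeta)F(d'+\zeta)=\sum_\psi F^\psi(d-\zeta).$$

The map $\phi\mapsto\psi-\phi$ preserves $f^\psi$. Hence $F^\psi(d)=F^\psi(d')$ and $F^\psi(d-\zeta)=F^\psi(d'+\zeta)$. Applying the definition of $\kappa$ to $f^\psi$ gives

$$F^\psi(d)^2\le\kappa\,F^\psi(d-\zeta)^2.$$

Take square roots and sum over $\psi$. This shows that $\kappa\le\sqrt\kappa$, so $\kappa\le1$.

(b) Let $e$ go from $\alpha$ to a vertex $z$, and put $\xi=\mathbf 1_\alpha-\mathbf 1_z$. Let $F^-$ refer to the graph without $e$. At divergence $d$, the flow on $e$ has distribution $P_d(m)\propto f_e(m)F^-(d-m\xi)$.

For $m<m'$, the vectors $d+\zeta-m\xi$ and $d-m'\xi$ differ by $\zeta+(m'-m)\xi$. This difference satisfies the hypothesis of (a). Applying (a) to $F^-$ gives

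$$P_{d+\zeta}(m)\,P_d(m')\le P_d(m)\,P_{d+\zeta}(m').$$

The difference of the two means is

$$\sum_{m<m'}(m'-m)\big(P_d(m)P_{d+\zeta}(m')-P_{d+\zeta}(m)P_d(m')\big)\ge0.$$

For an edge entering $\beta$, reverse all edges. This negates divergences and exchanges the roles of $\alpha$ and $\beta$. ∎

**Proof of Lemma 2.** Form a graph whose vertices are a root, the cells of $q$, and the values in $S$. Join the root to each cell $x$ with function $g_x$. Join each cell $x$ to each value $s$ with function $W_{a_{xs}}$. These functions are log-concave: their successive ratios $r/(r-\iota_x)$ and $(m-1+a_{xs})/m$ are nonincreasing, the latter because $a_{xs}\ge1$. Set them to zero above $|h|=\sum_sh_s$, which affects none of the flows below.

For $i\in S\cup\{o\}$, put

$$d_i=(|h|-1)\mathbf 1_{\rm root}-\sum_sh_s\mathbf 1_s+\mathbf 1_i.$$

Then $C_i=F(d_i)$, and $\mu_i(j)$ is the mean flow on the edge $o\to j$ at divergence $d_i$.

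This edge leaves $o$, and $d_o=d_i+\mathbf 1_o-\mathbf 1_i$. So Lemma 4(b) gives $\mu_i(j)\le\mu_o(j)$. The edge also enters $j$, and $d_i=d_j+\mathbf 1_i-\mathbf 1_j$. For $i\ne j$, Lemma 4(b) therefore gives $\mu_j(j)\le\mu_i(j)$. The case $i=j$ is trivial. ∎

**Proof of Lemma 3.** Lemma 2 gives $\mu_s(s)\le\mu_v(s)$, so $L_s\le C_s/C_v$. Together with (6), this yields

$$\frac{L_s}{L_t}\le\frac{C_s(\mu_v(t)+a_{ot})}{Z_{tt}}=\frac{Z_{st}}{Z_{tt}}+\frac{C_s}{C_o}\cdot\frac{\mu_v(t)-\mu_s(t)}{\mu_o(t)}.\tag{10}$$

By (7), the first term on the right is at most $\frac{h_t+a_t}{h_t}\cdot\frac{h_s}{h_s-1+\tau_s}$. If $\mu_v(t)\le\mu_s(t)$, we are done. This covers $v=s$, and by Lemma 2 it also covers $v=t$.

Otherwise $s,t,v$ are distinct and $\mu_v(t)>\mu_s(t)$. Since $C_s\le C_o$ and $\mu_v(t)\le\mu_o(t)$, the second term of (10) is at most $1-\mu_s(t)/\mu_v(t)$.

By (3), $C_i\mu_i(t)/a_{ot}$ is the value of $C_i$ after three changes: $h$ becomes $h-\mathbf 1_t$, the parameter $a_{ot}$ increases by 1, and $g_o(r)$ becomes $g_o(r+1)$. The counts and parameters of columns $s$ and $v$ are unaffected. Lemma 1, applied to this modified system and to the original one, gives

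$$C_v\mu_v(t)\le\frac{h_v}{h_v-1+\tau_v}\cdot\frac{h_s-1+a_s}{h_s}\cdot C_s\mu_s(t),$$

$$C_s\le\frac{h_s}{h_s-1+\tau_s}\cdot\frac{h_v-1+a_v}{h_v}\cdot C_v.$$

Multiplying the two inequalities, we obtain

$$\frac{\mu_s(t)}{\mu_v(t)}\ge(1-\Delta_s)(1-\Delta_v)\ge1-\Delta_s-\Delta_v.$$

So the second term of (10) is at most $\Delta_s+\Delta_v$. ∎
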